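# Rational solution formulas for strongly solvable interval linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the realizations of a strongly solvable interval linear system can be solved by a single rational function of the coefficients, as in Cramer's rule. For $k$ equations and any number of variables and inequalities, such a formula exists on the interior of the data box. Degree $2^k-1$ suffices, and this bound is sharp. Even $2k^2$ variables and $O(k^2)$ inequalities can force degree $(2^k-1)/k$. However, once the radii in the equations are multiplied by $1-\varepsilon$, degree $O(k^6\varepsilon^{-1}\log(2k/\varepsilon))$ suffices on the whole shrunk box, regardless of the conditioning of the system. In a bound polynomial in $k$, the dependence on $1/\varepsilon$ cannot be subpolynomial. We apply the results to the worst optimal value in interval linear programming.

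**Keywords:** *Interval linear system, strong solvability, Cramer's rule, decision rule.*

## 1 Introduction

An interval linear system is strongly solvable if it has a solution for every choice of its coefficients. In two classical cases, we also know how a solution depends on this choice. For inequalities, it can be taken constant (Rohn and Kreslová [17]). For a regular square system of $k$ equations, it is a rational function of degree at most $k$.

For mixed systems with $k$ equations, Hladík [9], extending results of Rohn [15, 16], proved that each realization has a solution in the convex hull of $2^k$ fixed points. The convex combination comes from the Farkas lemma, separately for each realization. The sufficient condition in the same paper completes the equations to a square system, so it rests on a solution of Cramer's type. This suggests a question. *Does every strongly solvable system have a Cramer's rule, and of what degree?*

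We show that a rule always exists in the interior of the data box, and that the worst-case degree is exactly $2^k-1$ (Theorems 1 and 2). Exponential degree is needed already with polynomially many variables and inequalities (Theorem 3). Our main result is that shrinking the intervals by a fraction $\varepsilon$ makes the degree polynomial in $k$ and $1/\varepsilon$, with no other parameter in the bound (Theorem 4). A power of $1/\varepsilon$ is unavoidable in such a bound (Theorem 5). These results concern degrees only; the formulas may have exponentially many terms.

The question does not seem to have been studied. Later work on quantified solvability [10] characterizes the existence of solutions, and parameterized solutions of square systems [13] serve as enclosures. In robust optimization, our formulas would be called decision rules [6]. Leclère [12] characterizes when affine rules are exact for all right-hand sides, with a fixed matrix. For *strict* parametric matrix inequalities, Bliman [7] obtains polynomial solutions without a degree bound. Hong and Sturm [11] give rational solutions of strict polynomial inequalities whose coefficients have prescribed signs. None of these gives exact formulas for underdetermined equations with an uncertain matrix and inequality constraints.

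We use the following notation. An interval matrix $\boldsymbol A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$. We write $T_u$ for the diagonal matrix with diagonal $u$, $e$ for the all-ones vector, and $e_j$ for the unit vectors. Inequalities and absolute values are entrywise.

The Chebyshev polynomial of degree $\nu$ is denoted by $\chi_\nu$. We need these standard facts [14]. First, $|\chi_\nu|\le1$ on $[-1,1]$, $\chi_\nu\ge1$ on $[1,\infty)$, and
$$\tfrac12\big(1+\sqrt{2t}\big)^\nu\le\chi_\nu(1+t)\le\cosh\big(\nu\sqrt{2t}\big)\qquad(t\ge0).$$
Second, a polynomial of degree at most $\nu$ that is bounded in absolute value by $1$ on $[-1,1]$ is bounded by $\chi_\nu(|t|)\le(2|t|)^\nu$ at every $|t|\ge1$.

## 2 Solution formulas for a general interval linear system

Consider the system
$$\boldsymbol Ax+\boldsymbol By=\boldsymbol b,\quad \boldsymbol Cx+\boldsymbol Dy\le\boldsymbol d,\quad x\ge0\tag{1}$$
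with $k$ equations and independently varying coefficients. An equation with only real data is regarded as two inequalities and is not counted in $k$. The coefficients of positive radius form a vector $\omega$ ranging over a box $\Omega$. We identify $\omega$ with the corresponding realization.

A *solution formula* consists of a vector $P$ of real polynomials in $\omega$ and a nonzero real polynomial $q$ such that $(x,y)=P(\omega)/q(\omega)$ solves each realization $\omega\in\Omega$ with $q(\omega)\ne0$. Its *degree* is the largest total degree of these polynomials. It is *bounded* if $P/q$ is bounded on those realizations.

For $0<\varepsilon<1$, the *$\varepsilon$-shrunk system* arises from (1) by multiplying $A_\Delta$, $B_\Delta$ and $b_\Delta$ by $1-\varepsilon$.

### 2.1 Existence

By [9, Theorem 4], with $s$ replaced by $-s$, the system (1) is strongly solvable if and only if
$$A_cx+B_c(y^1-y^2)-b_c=T_sw,\qquad w=A_\Delta x+B_\Delta(y^1+y^2)+b_\Delta,$$
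$$\overline Cx+\overline Dy^1-\underline Dy^2\le\underline d,\qquad x,y^1,y^2\ge0$$
is solvable for every $s\in\{\pm1\}^k$. Fix a solution for each $s$, and put $z^s=(x,y^1-y^2)$ and $w^s=w$. Every $z^s$ satisfies the inequalities of every realization.

Let $R(\omega)$ be the $k\times2^k$ matrix whose columns are the residuals $(A\ B)z^s-b$. It is affine in $\omega$, and
$$|R_{js}(\omega)-s_jw^s_j|\le(1-\varepsilon)w^s_j\tag{2}$$
for the $\varepsilon$-shrunk system. For the original system, (2) holds with $\varepsilon=0$. If $\lambda\ge0$, $\lambda\neq0$ and $R(\omega)\lambda=0$, then
$$\sum_s\lambda_sz^s\Big/\sum_s\lambda_s\tag{3}$$
solves the realization $\omega$.

That the signs of $R$ guarantee such a $\lambda$ is known from the theory of sign-central matrices [3]. We need an explicit $\lambda$. Given a matrix $R$ with $s_jR_{js}\ge0$ for all $j,s$, define a digraph on $\{\pm1\}^k$. Whenever $s_jR_{js}>0$, an arc of this weight leads from $s$ to the vector obtained by changing the sign of $s_j$. Let $\mathcal S$ be a strongly connected component that no arc leaves.

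**Lemma 1.** *For $s\in\mathcal S$, let $\lambda_s$ be the sum, over the spanning trees of $\mathcal S$ directed towards $s$, of the products of their arc weights. Put $\lambda_s=0$ outside $\mathcal S$. Then $\lambda$ is positive on $\mathcal S$ and $R\lambda=0$.*

*Proof.* Positivity follows from strong connectivity. Send along each arc its weight times the value of $\lambda$ at its tail. The Markov chain tree theorem [2] states that this flow is conserved at every vertex. Hence the net flow from $\{s;\ s_j=1\}$ to its complement is zero. This net flow equals $(R\lambda)_j$. □

**Theorem 1.** *The system (1) is strongly solvable if and only if it has a bounded solution formula. In that case, it has one of degree at most $2^k-1$ that depends only on $A,B,b$ and whose denominator is positive in the interior of $\Omega$.*

*Proof.* Let (1) be strongly solvable. By (2), the digraph of $R(\omega)$ is the same for all interior points $\omega$. Lemma 1 thus gives one polynomial vector $\lambda(\omega)$ of degree at most $|\mathcal S|-1$ for all of them. By continuity, $\lambda\ge0$ and $R\lambda=0$ on the whole of $\Omega$. So (3) is the required formula.

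Conversely, the realizations with $q\ne0$ are dense in $\Omega$. If the formula is bounded, limit points of its values solve the remaining ones. □

**Example 1.** The denominator may have to vanish on the boundary. The system $a_1x_1=a_2x_2$, $x_1+x_2=1$ with $a_1,a_2\in[0,1]$ is strongly solvable, but $x_1=a_2/(a_1+a_2)$ has no limit at the origin.

Independence of the coefficients is essential, too. The system $tx_1\le0\le tx_2$, $x_1+x_2=1$, $x\ge0$ is solvable for every $t\in[-1,1]$. It has no rational solution, since $x_1=0$ for $t>0$ and $x_1=1$ for $t<0$.

### 2.2 Lower bounds on the degree

The lower bounds hold for all solution formulas, including those whose denominator vanishes inside $\Omega$. First, consider
$$\sum_{s\in\{\pm1\}^k}s_ja_{js}x_s=0\quad(j=1,\dots,k),\qquad e^Tx=1,\quad x\ge0,\tag{4}$$
where $a_{js}\in[0,1]$. It is strongly solvable by Lemma 1.

**Theorem 2.** *Every solution formula for (4) has degree at least $2^k-1$.*

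*Proof.* The numerators $P_s$ are not all zero. They satisfy the first $k$ equations identically, and $P_sP_t\ge0$ on $\Omega$ for all $s,t$. Introduce a variable $\tau_s$ for each column, and put
$$Q_s(\tau,a)=\tau_s\,P_s\big((\tau_ta_{jt})_{j,t}\big).$$
Then $\sum_ss_ja_{js}Q_s=0$ identically, and $Q_sQ_t\ge0$ for $0\le\tau\le e$ and $a\in\Omega$.

Choose $c>0$ with rationally independent entries. Among the monomials $\tau^\alpha$ occurring in some $Q_s$, take the one minimizing $c^T\alpha$. Let $H_s(a)$ be its coefficient in $Q_s$. Substituting $\tau_s=\eta^{c_s}$ and letting $\eta\to0^+$, we obtain
$$\sum_ss_ja_{js}H_s=0,\qquad H_sH_t\ge0\quad\text{on }\Omega.\tag{5}$$

Suppose that $H_t$ is the zero polynomial for some $t$. Consider the open set where $a_{js}\in(\frac12,1)$ if $s_j\ne t_j$, and $a_{js}\in(0,\frac1{2k})$ otherwise. It contains a point $a$ with $H(a)\ne0$. Add the equations in (5) with multipliers $t_j$. Each $H_s(a)$ with $s\ne t$ receives a negative coefficient. No two of these numbers have opposite signs, and they are not all zero, which is a contradiction.

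Thus $\tau^\alpha$ occurs in every $Q_s$. Since $\tau_s$ divides $Q_s$, we have $\alpha\ge e$. Therefore $1+\deg P_s\ge e^T\alpha\ge2^k$. □

The sufficient condition of [9, Section 2.4] fixes some variables at zero and adds real equations to obtain a square system. If that system is regular and its solutions satisfy the inequalities, Cramer's rule gives a formula of degree at most $k$. Hence no such completion works for (4) when $k\ge2$.

The system (4) has $2^k$ variables, so one might still hope for a degree polynomial in the size of the system. The next theorem excludes this. It uses widely separated scales to force exponentially many oscillations, a device also used for central paths in [1].

**Theorem 3.** *For each $r\ge2$, there are strongly solvable systems with $2r^2$ variables and $O(r^2)$ inequalities all of whose solution formulas have degree at least $(2^r-1)/r$. One can require either of the following:*

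1. *There are $r^2$ equations, and all data are among $0$, $\pm1$, $\pm[0,1]$.*
2. *There are $r$ equations, each containing one interval, and all other data are real.*

*Proof. The system.* The non-negative variables are $x_j^\sigma$ for $1\le j\le r$, and $u_{ji}^\sigma,v_{ji}^\sigma$ for $1\le i<j\le r$, where $\sigma=\pm1$. Writing $u^\sigma_{jj}$ for $x_j^\sigma$, we impose
$$x_j^++x_j^-=1,\qquad v_{ji}^\sigma\le x_i^{-\sigma},\qquad 0\le u^\sigma_{j,i+1}-v^\sigma_{ji}\le x_i^\sigma,\tag{6a}$$
$$u^\sigma_{ji}=u^\sigma_{j,i+1}-h^\sigma_{ji}v^\sigma_{ji},\tag{6b}$$
$$a_j^+u^+_{j1}-a_j^-u^-_{j1}=0,\tag{6c}$$
with coefficients $h^\sigma_{ji},a_j^\sigma\in[0,1]$. In every solution, all variables lie in $[0,1]$.

Fix a realization and $s\in\{\pm1\}^r$. Put $x_j^{s_j}=1$ and $x_j^{-s_j}=0$. For $i=j-1,\dots,1$, put $v_{ji}^\sigma=u^\sigma_{j,i+1}$ if $s_i=-\sigma$ and $v^\sigma_{ji}=0$ otherwise, and define $u^\sigma_{ji}$ by (6b). This point satisfies (6a) and (6b). Its $j$th residual in (6c) is zero or has sign $s_j$. By Lemma 1, a convex combination of these points solves (6). So (6) is strongly solvable.

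*A curve of realizations.* Put
$$K_j=r+1-j,\qquad G_j=(2r+1)^{r-j},\qquad S_j=\sum_{l=j+1}^rG_l,$$
and note that $G_j>2rS_j$. For $L>1$ and $t\in[0,1]$, let $\omega(t)$ be given by
$$h^\sigma_{ji}=1-L^{-K_jG_i},\qquad a_j^+=L^{-K_jS_0},\qquad a_j^-=t^{K_j}.$$
For $s\in\{\pm1\}^r$, put $t_s=L^{\sum_ls_lG_l-S_0}$. We claim that, uniformly over all solutions of $\omega(t_s)$,
$$x_j^{-s_j}=O\big(L^{-K_j(G_j-S_j)}\big)\quad\text{as }L\to\infty.\tag{7}$$

We use induction on $j$. Write $K=K_j$. For $i<j$, put $f_i^\sigma=1$ if $s_i=\sigma$ and $f_i^\sigma=L^{-KG_i}$ otherwise. In both cases, (6a) and (6b) give
$$|u^\sigma_{ji}-f_i^\sigma u^\sigma_{j,i+1}|\le x_i^{-s_i}.$$
By telescoping, the numbers $y^\sigma=u^\sigma_{j1}/\prod_{i<j}f_i^\sigma$ satisfy
$$|y^\sigma-x_j^\sigma|\le\sum_{i<j}x_i^{-s_i}L^{K(G_i+\dots+G_{j-1})}=O(L^{-KG_j}).$$
The last step uses the induction hypothesis and, for $i<j$, the inequalities
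$$K_i(G_i-S_i)\ge(K+1)(G_i-S_i)\ge K(G_i+S_i).$$
Equation (6c) now reads $y^+=L^{K\sum_{l\ge j}s_lG_l}y^-$. Hence $y^{-s_j}\le L^{-K(G_j-S_j)}y^{s_j}$, and (7) follows.

*Counting oscillations.* Fix $L$ so large that, for all $s$, every solution of $\omega(t_s)$ has $x_r^{-s_r}<\frac12$. For part 1, we take (6) as it is. For part 2, we freeze $h^\sigma_{ji}$ and $a_j^+$ at the above values.

Let $P/q$ be a formula of degree $\nu$, and choose $\omega^0\in\Omega$ with $q(\omega^0)\ne0$. Replace the curve by $(1-\eta)\omega(t)+\eta\omega^0$. For small $\eta>0$, the denominator is nonzero at all the parameters $t_s$, and the inequalities $x_r^{-s_r}<\frac12$ persist by compactness.

Along this curve, $x_r^+-\frac12$ is a rational function of $t$ whose numerator has degree at most $r\nu$. It is bounded, so it has no pole in $[0,1]$. The numbers $t_s$ increase in the lexicographic order of $s$, in which $s_r$ alternates. Thus the function changes sign at least $2^r-1$ times, and $r\nu\ge2^r-1$. □

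### 2.3 Formulas of polynomial degree

The preceding proofs use realizations extremely close to the boundary of $\Omega$. We now show that this is necessary.

**Theorem 4.** *Let (1) be strongly solvable, $k\ge1$ and $0<\varepsilon<1$. Then the $\varepsilon$-shrunk system has a solution formula of degree*
$$O\big(k^6\varepsilon^{-1}\log(2k/\varepsilon)\big),$$
*with an absolute implied constant. The formula depends only on $A,B,b$, and its denominator is positive for all realizations of the shrunk system.*

We will construct many square completions, each valid near one realization, and add their Cramer's rules with polynomial weights. For the valid terms to outweigh the others, all terms must have comparable scales. The next two lemmas provide such scales, however ill-conditioned the system is. They are in the spirit of rescaling methods for linear feasibility [8].

Let $W>0$ be a $k\times2^k$ matrix and let $\theta\ge1$. Put
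$$\boldsymbol R=\{R;\ W_{js}/\theta\le s_jR_{js}\le W_{js}\text{ for all }j,s\},\tag{8}$$
$$\varphi(t)=\min(t,3\theta t),\qquad\Lambda=6k\theta,\qquad\Gamma=\Lambda^{2k^2}.$$
We will twice use that a monotone, positively homogeneous function is continuous on the positive orthant.

**Lemma 2.** *The rows and columns of $W$ can be multiplied by positive numbers so that $W^Te=e$ and, for every $p\in\mathbb R^k$,*
$$\Big(\sum_jW_{js}\varphi(s_jp_j)\le1\ \text{ for all }s\Big)\ \Longrightarrow\ |p|\le\Gamma e.$$

*Proof.* For a vector $\beta>0$, let $\mathcal K(\beta)$ consist of all $p$ such that $\sum_jW_{js}\varphi(s_jp_j)\le\beta_s$ for every $s$. This set contains a neighbourhood of zero. It is compact, as the choice $s=\operatorname{sgn}(p)$ shows. The functions
$$F_j(\beta)=\max\{|p_j|;\ p\in\mathcal K(\beta)\}$$
are positive, monotone and positively homogeneous.

Apply Brouwer's theorem to the map $u\mapsto F(W^Tu)/e^TF(W^Tu)$ of the standard simplex. We get $u>0$ and $\rho>0$ with $F(W^Tu)=\rho u$. Multiply the $j$th row of $W$ by $u_j$ and normalize the column sums. For the new matrix, $W^Te=e$ and $F(e)=\rho e$. It remains to show that $\rho\le\Gamma$.

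Take $p^1,\dots,p^k\in\mathcal K(e)$ with $|p^i_i|=\rho$. Choose $c_1,\dots,c_k$ successively from $\{\Lambda^{2a};\ a=0,\dots,k^2-1\}$ so that, for each $j$, the nonzero numbers among $c_1|p^1_j|,\dots,c_k|p^k_j|$ differ pairwise by a factor of at least $\Lambda$. This is possible because, when choosing $c_i$, each of the fewer than $k^2$ pairs $(i',j)$ with $i'<i$ excludes at most one value.

Put $m_j=\max_ic_i|p_j^i|\ge\rho$, and let $s_j$ be the sign of the entry $p^i_j$ attaining this maximum. Then
$$\sum_ic_i\varphi(s_jp^i_j)\ge m_j-(k-1)\frac{3\theta m_j}{\Lambda}\ge\frac\rho2.$$
Multiplying by $W_{js}$ and summing over $j$ gives $\rho/2\le\sum_ic_i\le k\Lambda^{2k^2-2}$. Hence $\rho\le\Gamma$. □

**Lemma 3.** *Let $W$ be scaled as in Lemma 2. For every $R\in\boldsymbol R$, there are a vector $u$ and non-negative $2^k\times k$ matrices $V^+,V^-$, with at most $k$ nonzero entries in each column, such that*
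$$e\le u\le\theta\Gamma e,\qquad T_uRV^\pm=\pm I,\qquad u^TWV^\pm\le5k^2\theta\,e^T.$$

*Proof.* For $u>0$, the polyhedron $\mathcal Q(u)=\{p;\ R^Tp\le|R|^Tu\}$ is bounded and contains zero. The functions $\Phi_j(u)=\max\{|p_j|;\ p\in\mathcal Q(u)\}$ are monotone and positively homogeneous. By Brouwer's theorem, there is $u$ such that each $u_j$ is the point of $[1,2\theta\Gamma]$ nearest to $\Phi_j(u)/(5k^2)$.

Let $J=\{j;\ u_j>1\}$. For $j\in J$, choose $p^j\in\mathcal Q(u)$ with $|p^j_j|\ge5k^2u_j$. We need one point at which all these coordinates are large. This is a plank problem (cf. [4]), for which a crude estimate suffices. Let
$$p=\frac1k\sum_{j\in J}c_jp^j\in\mathcal Q(u),$$
where the $c_j$ are independent and uniform on $[0,1]$. For $j\in J$, given the other multipliers, $p_j$ is uniform on an interval of length at least $5ku_j$. So $|p_j|<2u_j$ has probability at most $4/(5k)$. We can therefore fix $p$ with $|p_j|\ge2u_j$ for all $j\in J$.

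Now $u\le e+\frac12|p|$, whence
$$R^Tp-\tfrac12|R|^T|p|\le|R|^Te\le e.$$
Distinguishing the two signs of $s_jp_j$, we get from (8) that
$$R_{js}p_j-\tfrac12|R_{js}p_j|\ge\frac{W_{js}\varphi(s_jp_j)}{2\theta}.$$
Lemma 2 gives $|p|\le2\theta\Gamma e$, so $u\le\theta\Gamma e$. In particular, no $u_j$ equals $2\theta\Gamma$, and therefore $\Phi(u)\le5k^2u$.

By linear programming duality,
$$\min\{u^T|R|\lambda;\ R\lambda=\pm e_j/u_j,\ \lambda\ge0\}=\max\{\pm p_j/u_j;\ p\in\mathcal Q(u)\}\le5k^2.$$
Take basic optimal solutions as the columns of $V^\pm$, and use $W\le\theta|R|$. □

*Proof of Theorem 4. Step 1: reduction to (8).* Let $\mathcal S$ be as in the proof of Theorem 1. Let $J$ be the set of rows $j$ with $w^s_j>0$ for some $s\in\mathcal S$. By (2), the points $z^s$, $s\in\mathcal S$, satisfy the other equations in every realization. If $J$ is empty, a constant formula exists.

Otherwise, put $\delta=1-\varepsilon/2$ and take $t\in\{\pm1\}^J$, extended by zeros outside $J$. The matrix with entries $(s_j-\delta t_j)w_j^s$ has the same digraph as before. Lemma 1 gives a probability vector $\pi$ with support $\mathcal S$ in its kernel. Put
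$$\tilde z^t=\sum_s\pi_sz^s,\qquad\tilde w^t=\sum_s\pi_sw^s.$$
For $j\in J$, we have $\tilde w^t_j>0$. By (2), the $j$th residual of $\tilde z^t$ in a shrunk realization differs from $\delta t_j\tilde w^t_j$ by at most $(1-\varepsilon)\tilde w^t_j$. Its product with $t_j$ thus lies in $[\frac\varepsilon2\tilde w^t_j,\,2\tilde w^t_j]$.

Discard the rows outside $J$ and write $k$ for $|J|$. The residual matrix of the points $\tilde z^t$ belongs to (8) with $W_{jt}=2\tilde w_j^t$ and $\theta=4/\varepsilon$. In view of (3), it suffices to find a polynomial vector $\lambda(R)$ of the stated degree with $\lambda(R)>0$ and $R\lambda(R)=0$ on $\boldsymbol R$. Positive scaling of rows and columns does not affect this task, so we scale $W$ by Lemma 2.

*Step 2: local rules.* Put $h=10k^3\theta$ and $\gamma=1/(2^{k+3}\theta\Gamma)$. For each $R^0\in\boldsymbol R$, fix $u,V^\pm$ from Lemma 3 and define
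$$V=\tfrac12(V^+-V^-),\qquad U=\tfrac12(V^++V^-),\qquad v=Ue+\gamma e.$$
Then
$$|V|\le U,\qquad e^TUe\le u^TWUe\le h/2,\qquad\gamma u^TWe\le1/8.\tag{9}$$
For a variable matrix $R\in\boldsymbol R$, put $M=T_uRV$, $g=T_uRv$, and
$$\mu(R)=\det(M)\,v-V\operatorname{adj}(M)\,g,\qquad E(R)=\|M-I\|_F^2+\|g\|_2^2.$$
The polynomials $\mu$ and $E$ have degrees at most $k$ and $2$, and $R\mu(R)=0$ identically. We need three estimates.

(a) The entry $\mu_s$ is the determinant of $M$ bordered by $g$, the $s$th row of $V$, and $v_s$. By (9), all these entries are at most $h$ in absolute value. So $|\mu|\le(k+1)!\,h^{k+1}e$ on $\boldsymbol R$.

(b) If $E(R)\le\frac14$, then $\det M\ge2^{-k}$ and $\|M^{-1}g\|_2\le1$. Hence
$$\mu(R)=\det(M)\,(v-VM^{-1}g)\ge2^{-k}\gamma e.$$

(c) Let $\mathcal B$ index the nonzero rows of $U$, so that $|\mathcal B|\le2k^2$. We have
$$M-I=T_u(R-R^0)V,\qquad g=T_u(R-R^0)Ue+\gamma T_uRe.$$
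If $|R-R^0|\le\eta W$ in the columns from $\mathcal B$, then (9) gives $E(R)\le(\eta h+\frac18)^2$. We may always take $\eta=1$, so $E\le4h^2$ on $\boldsymbol R$.

*Step 3: adding the rules.* Define the type of $R^0$ as the set $\mathcal B$ together with the integers $\lceil8h|R^0_{js}|/W_{js}\rceil$ for $s\in\mathcal B$ and $j\le k$. The number $N$ of types is at most $(18h)^{2k^3}$. Choose a representative of each type, and let $\mu^i,E^i$ be its polynomials. By (c) with $\eta=1/(8h)$, every $R\in\boldsymbol R$ satisfies $E^i(R)\le\frac1{16}$ for some $i$. Put
$$\lambda(R)=\sum_{i=1}^N\chi_\nu\Big(1+\frac{1-4E^i(R)}{8h^2}\Big)\,\mu^i(R).$$
Then $R\lambda(R)=0$.

The terms with $E^i\le\frac14$ are non-negative by (b). At least one of them has $E^i\le\frac1{16}$, and hence weight at least $\frac12(1+\frac1{3h})^\nu$. The remaining terms have weights in $[-1,1]$, since $E^i\le4h^2$. By (a) and (b), every entry of $\lambda(R)$ is at least
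$$\Big(1+\frac1{3h}\Big)^\nu\frac{\gamma}{2^{k+1}}-N(k+1)!\,h^{k+1}.$$
This is positive for some $\nu=O(hk^3\log h)$. The degree of $\lambda$ is at most $2\nu+k$, as required. □

### 2.4 Dependence on the margin

One might expect a better construction to depend only logarithmically on $1/\varepsilon$. We rule this out by adapting Beigel's doubling argument for the weights of perceptrons [5].

**Theorem 5.** *Let $1\le r\le k$, $N=\sum_{i=0}^r\binom ki$ and $\varepsilon=(34kN)^{-2r}$. There is a strongly solvable system with $k$ equations such that every solution formula for its $\varepsilon$-shrunk system has degree at least*
$$\frac{N-1}{2\log_2(4/\varepsilon)}.$$

*Proof. The system.* Build a binary tree of words over $\{-1,1\}$, starting from the empty word. A word is a leaf as soon as it has length $k$ or contains $r$ letters $-1$. There are $N$ leaves, which we order lexicographically as $s^1<\dots<s^N$. The inner nodes are $v^1,\dots,v^{N-1}$, where $v^i$ is the longest common prefix of $s^i$ and $s^{i+1}$.

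Consider (4) with $s$ running over the leaves, omitting the terms in which $j$ exceeds the length of $s$. Every sign vector begins with a leaf. So Lemma 1, applied with repeated columns, gives strong solvability.

*Stages.* Put $c=4k$, $H=16N^2+1$ and $G=c^2H$. For an inner node $v$, let $d(v)\ge0$ be $r-1$ minus the number of letters $-1$ in $v$, and put $\beta_v=c^2G^{d(v)}\varepsilon$. We consider realizations $a_{js}=m_{js}\bar a_{js}$ with $m_{js}\in[1,2]$ and
$$\bar a_{js}=\begin{cases}c\varepsilon&\text{if }s_j=1,\\ \xi_v&\text{if }s_j=-1,\text{ where }v=(s_1,\dots,s_{j-1}).\end{cases}$$
Such a realization is of *stage $i$* if $\xi_v\in[\beta_v,H\beta_v]$ for $v=v^1,\dots,v^{i-1}$, and $\xi_v=\varepsilon$ for the other inner nodes. Since $G^r\varepsilon\le\frac14$, all its entries lie in $[\varepsilon,\frac12]$. It therefore belongs to the shrunk system.

We claim that every solution in stage $i$ has $x_t>\frac12$, where $t=s^i$. Note that $\bar a_{jt}=\varepsilon$ whenever $t_j=-1$. Add the equations with multipliers $t_j/\bar a_{jt}$, for $j$ up to the length of $t$. The coefficient of $x_t$ is at most $2k$. Let $s\ne t$ be a leaf, and let $v$ be the longest common prefix of $s$ and $t$. Only rows with $s_j=t_j$ contribute positively to the coefficient of $x_s$.

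- If $s>t$, the row of the first difference contributes at most $-c$. Whenever $s_j=t_j$, we have $\bar a_{js}=\bar a_{jt}$, so each other row contributes at most $2$.
- If $s<t$, the row of the first difference contributes at most $-cG^{d(v)}$. Each inner node $v'$ below $v$ on the path to $s$ has $d(v')<d(v)$, and thus $\xi_{v'}\le G^{d(v)}\varepsilon$. So each other row contributes at most $2G^{d(v)}$.

In both cases, the coefficient of $x_s$ is less than $-2k$. The claim follows from $e^Tx=1$.

*Doubling.* Let $P/q$ be a formula of degree $\nu$. We may assume $\nu\le N$. The polynomial
$$f=q\sum_i(-1)^iP_{s^i}$$
has degree at most $2\nu$. By the claim, $(-1)^if\ge0$ in stage $i$, with strict inequality where $q\ne0$. The realizations of stage 1 form a full-dimensional box. Let $f_1>0$ be the maximum of $|f|$ on it, and fix multipliers $m_{js}$ attaining this maximum.

Suppose that we have a realization of stage $i<N$ with $|f|=f_i$. Vary only $\xi_v$ for $v=v^i$. Then $(-1)^{i+1}f$ becomes a univariate polynomial that equals $-f_i$ at $\varepsilon$ and is non-negative on $[\beta_v,H\beta_v]$. Let $f_{i+1}$ be its maximum on this interval, attained at a realization of stage $i+1$. Subtracting $f_{i+1}/2$ and applying the Chebyshev bound, we get
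$$f_i+\frac{f_{i+1}}2\le\frac{f_{i+1}}2\,\chi_{2N}\Big(1+\frac2{H-1}\Big)\le\frac{f_{i+1}}2\cosh1\le f_{i+1}.$$
Consequently, $f_N\ge2^{N-1}f_1$.

On the other hand, the box of stage 1 has all radii at least $\varepsilon/2$. The Chebyshev bound along a line through its center gives $f_N\le(4/\varepsilon)^{2\nu}f_1$. Comparing the two estimates proves the theorem. □

**Corollary 1.** *The bound in Theorem 4 cannot be replaced by $k^C\psi(1/\varepsilon)$ for any constant $C$ and any function $\psi$ with $\psi(t)=t^{o(1)}$ as $t\to\infty$.*

*Proof.* Fix an integer $r>C$ and let $k\to\infty$ in Theorem 5. Then $1/\varepsilon$ grows polynomially in $k$, while the degree is at least $k^{r-o(1)}$. □

## 3 Application to interval linear programming

Consider minimizing $a^Tx+c^Ty$ over a realization of (1), where $a\in\boldsymbol a$ and $c\in\boldsymbol c$. Let $\overline f$ be the supremum of the optimal values, an infeasible program having value $\infty$. This number is computed in [9, Section 3]. Our results show that a cost of at most $\overline f$ can be secured by a rule fixed in advance, which reads neither the objective nor the inequalities.

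**Corollary 2.** *Let $\overline f$ be finite. Then (1) has a formula with the properties in Theorem 1 whose objective value is at most $\overline f$ for all $a\in\boldsymbol a$ and $c\in\boldsymbol c$. No bounded formula guarantees a smaller value. For $k\ge1$, the same value $\overline f$ is guaranteed on the $\varepsilon$-shrunk system by a formula with the properties in Theorem 4.*

*Proof.* For real $\alpha$, we have $\overline f\le\alpha$ if and only if (1) together with $\boldsymbol a^Tx+\boldsymbol c^Ty\le\alpha$ is strongly solvable. This system still has $k$ equations, so Theorems 1 and 4 apply. □

## Conclusion

Strong solvability of an interval system with $k$ equations is equivalent to the existence of a bounded rational solution formula, and the worst-case degree is exactly $2^k-1$. After shrinking the radii by a fraction $\varepsilon$, a degree polynomial in $k$ and $1/\varepsilon$ suffices. The best exponents in Theorem 4 remain open. We also do not know whether the least degree can be exponential in the number of variables, as opposed to its square root.
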